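\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\DWL}{\mathrm{DWL}}

\begin{document}
\title{A Moment Equilibrium Model of Large Markets:\\ Price Impact versus Price Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask what traders must know for a uniform-price market to be efficient. Following Kasberger (2022), traders minimize their maximal loss and know only the equilibrium means of some statistics of the other traders' bids. One number suffices: the mean price impact of an order. Assume a fixed finite set of possible trades in several goods, smoothly distributed private values that are independent given an aggregate state, regular demand, and smooth supply noise whose variance is large enough but need not grow. Then every equilibrium among $n$ traders who know only this number loses $O(1/n)$ in total surplus. In the $k$-double auction with $0<k<1$ and smooth i.i.d.\ values on each side, no noise is needed, and equilibria with maximal shading asymptotically match the best Bayesian mechanism, including the constant. Prices and quantities are no substitute. In the double auction, any list of outcome statistics that bounds the second moment of the price leaves a loss bounded away from zero in every equilibrium, and a loss of order $n$ if the competitive price depends on the state.
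\end{abstract}

\section{Introduction}

This paper gives a strategic foundation for competitive markets in which the common prior is replaced by a single observable number. The leading theories of large auctions assume that traders know the distribution of valuations and each other's strategies. Wilson (1987) asked for a theory that does without such knowledge. Kasberger (2022) offers one for the single-unit first-price auction. In his \emph{moment equilibrium}, bidders know a few statistics of the bid distribution, they minimize the maximal loss over all distributions with these statistics, and the statistics are those that their own behavior generates. He leaves open which moments an auctioneer should reveal, and whether the approach remains tractable with several goods and multidimensional types. We take up both questions for an auctioneer who runs a uniform-price market and cares about efficiency.

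The statistic that works is the \emph{price impact}. It is the most that a trader can be charged in excess of the cost that her trade imposes on the others. For the buyer of one unit, it is the difference between the price at which the others would give up a second unit and the price at which they would give up the first. We first consider traders who know the mean price impact and nothing else about the bids they face. They do not know the price level, and they do not assume that their opponents bid independently. If they also know nothing about the size of the other orders, truthful bidding is a moment equilibrium (Theorem~\ref{thm:existence}). However, minimax bids are not unique, so the real question concerns the worst equilibrium.

The main result is that in regular markets with $n$ traders \emph{every} such equilibrium loses $O(1/n)$ in total surplus (Theorem~\ref{thm:main}). This is a share $O(1/n^2)$ when the gains from trade are of order $n$. Regularity requires a fixed finite set of possible trades, smoothly distributed valuations that are independent given an aggregate state, downward-sloping expected demand, some diversity of demand, and a fixed, sufficiently large amount of smooth supply noise. It allows several goods, complements, and asymmetric traders. The strategies need not be symmetric, monotone, or continuous. If traders know the mean price impact together with any other statistics, the total loss is $O(1)$ in every equilibrium with bounded bids.

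The difficulty is that liquidity is endogenous. Traders who expect a large price impact may distort their bids, and distorted bids may create the gaps in the order book that justify the expectation. We prove that this feedback is too weak to sustain itself. Under arbitrary strategies with bounded distortions, the mean price impact is at most a small multiple of the mean distortion, plus a term of order $1/n$.

We then turn to the classical $k$-double auction with $0<k<1$ and smooth i.i.d.\ values on each side, where the analysis is exact to first order and needs no noise (Theorem~\ref{thm:da}). Even if all traders shade as much as minimax loss permits, the deadweight loss is asymptotically that of the best Bayesian mechanism, which is designed for the true value distributions.

Finally, we show that the choice of statistic is essential. Following Hayek (1945), one might expect that prices tell traders all they need. Suppose that traders in the double auction know any list of statistics of prices and executed trades, up to their entire joint distribution, and that the list bounds the second moment of the price. Then no equilibrium has a vanishing deadweight loss. If the competitive price depends on the aggregate state, every equilibrium wastes a fixed share of the gains from trade (Theorem~\ref{thm:outcome}). A complete record of what was traded is thus worth less than one number about the order book.

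\subsection{Related Literature}

The equilibrium notion is due to Kasberger (2022), and the decision criterion to Savage (1951). We drop Kasberger's beliefs that opponent bids are independent and lie in a known range, and our proofs do not use his results. Minimax loss or regret has been applied to bargaining by Linhart and Radner (1989), to first-price auctions by Kasberger and Schlag (2022), and to multi-unit auctions by Kasberger and Woodward (2021). Shafer (2020) shows that minimax-regret traders without information do not approach price taking in large double auctions. We identify information that restores convergence. Wolitzky (2016) studies bilateral trade among maxmin agents who know each other's mean values. Esponda (2008) and Jehiel (2011) study feedback about past bids in auctions.

For Bayesian traders and one good, Rustichini, Satterthwaite, and Williams (1994) obtain the relative loss $O(1/n^2)$ in symmetric equilibria with trade. Cripps and Swinkels (2006) come arbitrarily close to this exponent with asymmetries, correlation, and multiple units. Gresik and Satterthwaite (1989), Satterthwaite and Williams (2002), and Tatur (2001, 2005) study the best Bayesian mechanism. The lower bound that we use as a benchmark goes back to Tatur. For several goods, Feldman et al.\ (2016) and Cole and Tao (2016) prove asymptotic efficiency under growing uncertainty, building on Swinkels (2001). Cole and Tao obtain the relative loss $O(\log n/\sqrt n)$ for gross substitutes and binomial supply. Our rate is faster and allows complements, although the solution concept and the assumptions differ. McAfee (1992) dispenses with priors by changing the trading rules, whereas we keep market clearing at uniform prices.

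That a small price impact limits the gain from manipulation is a familiar idea (Roberts and Postlewaite, 1976; Azevedo and Budish, 2019; Nguyen, 2026), as is measuring this gain by the distance to Vickrey payments (Lubin and Parkes, 2009). Conceptually closest is Weretka (2011), who builds on Kyle (1989) and lets traders optimize against a correctly perceived, deterministic price impact. Our traders know only its mean and guard against all distributions with that mean. The proof uses the principle that few independent agents can be influential (Al-Najjar and Smorodinsky, 2000). Our noise condition is borrowed from differential privacy (Dwork et al., 2006).

\section{The Model}

Traders submit bids for net trades, and the market clears at uniform prices. Each trader knows the means of some statistics of the orders she faces.

\subsection{Basics}

There are $d$ goods and $n$ traders. Trader $i$ has a finite set of net trades $X_i\subset\R^d$, with $0\in X_i\ne\{0\}$, and a private valuation $v_i\colon X_i\to\R$. Orders may be partly filled. A trade $z\in\conv X_i$ is worth $\hat v_i(z)$, the highest expected value of a lottery on $X_i$ with mean $z$. The payoff at prices $p\in\R^d$ is $\hat v_i(z)-p\cdot z$. For a function $b\colon X_i\to\R$, define $\hat b$ in the same way and let
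\[
u_b(p)=\max_{x\in X_i}\,\{b(x)-p\cdot x\}.
\]
The demand $D_b(p)$ is the convex hull of the maximizers.

Each trader submits a bid $b_i\colon X_i\to\R$. There is an exogenous net supply $Z\in\R^d$, which may be random. A measurable rule selects prices $p$ and trades $z_i\in D_{b_i}(p)$ with $\sum_i z_i=Z$. Such trades maximize $\sum_i\hat b_i(z_i)$, which is a linear program, and $p$ is a dual solution. We require that at most $d$ traders receive a trade outside their set $X_i$. Basic solutions have this property. Otherwise the rule is arbitrary.

The \emph{gap} of a trade at given prices is
\[
\ell(v,z,p)=u_v(p)-\hat v(z)+p\cdot z\ \ge 0 .
\]
It is convex in $z$. Every feasible allocation has total value at most $\sum_i u_{v_i}(p)+p\cdot Z$. Therefore
\begin{equation}\label{eq:dwl}
\max_{\sum_i z_i'=Z}\sum_i\hat v_i(z_i')-\sum_i\hat v_i(z_i)\ \le\ \sum_i\ell(v_i,z_i,p),
\end{equation}
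with equality if $p$ clears the market for the true valuations. The expectation of the left-hand side is the \emph{deadweight loss} $\DWL$. It is a total and not a per capita quantity.

Trader $i$ faces a \emph{book} $\omega$, which consists of the other traders' sets and bids and the supply. Let $W_{-i}(y)$ be the highest total bid value of the others when they share $y$. The convex function $R_\omega(z)=-W_{-i}(Z-z)$ is their reported cost of leaving $z$ to trader $i$. We only consider books for which $R_\omega$ is finite on a neighborhood of $\conv X_i$. If $i$ trades $z$ at prices $p$, then $p\in\partial R_\omega(z)$. The \emph{price impact} is
\[
\Gamma(\omega)=\max\big\{p\cdot z-R_\omega(z)+R_\omega(0)\ :\ z\in\conv X_i,\ p\in\partial R_\omega(z)\big\}\ \ge0 .
\]
The auctioneer can compute it from the submitted orders.

\subsection{Moment Beliefs}

Trader $i$ conceives of a set of books $\Omega_i$. She may know something about the number of traders, their sets $X_j$, and the range of the supply, provided that the truth is not excluded. For every such configuration that she considers possible, $\Omega_i$ contains all bids. We say that she \emph{conceives of all books} if she knows nothing of this kind.

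A \emph{statistic} is a measurable function $\gamma\colon\Omega_i\to\R$. Trader $i$ has a list $\mathcal G_i$ of statistics and a belief $\mu_i(\gamma)$ about the mean of each. Her belief set $\mathcal B_i$ consists of all distributions $B$ on $\Omega_i$ under which the payoffs and statistics are integrable and $\int\gamma\,dB=\mu_i(\gamma)$ for all $\gamma\in\mathcal G_i$. When $\Gamma$ is on the list, we write $\delta_i=\mu_i(\Gamma)$.

Let $\pi(b,\omega|v)$ be the payoff from bid $b$. The loss and the maximal loss are
\[
\lambda(b,B|v)=\sup_{b'}\int\big[\pi(b',\omega|v)-\pi(b,\omega|v)\big]\,dB(\omega),
\qquad
\bar\lambda(b|v)=\sup_{B\in\mathcal B_i}\lambda(b,B|v).
\]
A \emph{minimax bid} minimizes $\bar\lambda(\cdot|v)$.

\subsection{Moment Equilibrium}

A strategy $\beta_i$ maps valuations measurably into bids. The strategies and the latent distribution of $(v_1,\dots,v_n,Z)$ generate a random book $\omega_i$ for each trader.

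\begin{definition}
Strategies and beliefs form a \emph{moment equilibrium} if, for every trader $i$,
\begin{enumerate}
\item $\beta_i(v_i)$ is a minimax bid for every $v_i$;
\item $\mu_i(\gamma)=\E\gamma(\omega_i)$, a finite number, for every $\gamma\in\mathcal G_i$.
\end{enumerate}
\end{definition}

The means are unconditional, as published averages are. Traders do not know the joint distribution of valuations and so draw no inference from their own valuation.

\section{Existence of an Efficient Equilibrium}

\subsection{Optimal Bids}

\begin{proposition}\label{prop:bids}
Suppose a trader's list includes the price impact, with mean $\delta$, and her belief set is nonempty.
\begin{enumerate}
\item[(a)] The truthful bid has maximal loss at most $\delta$.
\item[(b)] If the list contains nothing else, every minimax bid $b$ satisfies $\ell(v,z,p)\le2\delta$ for all $p$ and all $z\in D_b(p)$.
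\item[(c)] If in addition she conceives of all books, every bid has maximal loss at least $\delta$.
\end{enumerate}
\end{proposition}

Part (a) holds because no bid pays less than the Vickrey price of what it obtains. Part (b) shows what ignorance of the price level achieves. For each $p$, the trader considers it possible that she almost surely faces a perfectly elastic supply at $p$. Her bid must therefore be nearly optimal for a price taker at \emph{all} prices. In part (c), the worst case places the price impact where the submitted bid fails to exploit it.

\subsection{Equilibrium Existence}

\begin{theorem}\label{thm:existence}
Suppose traders conceive of all books and know only the mean price impact. For every distribution of valuations and supply under which truthful books have a finite mean price impact, truthful bidding is a moment equilibrium. Its deadweight loss is zero.
\end{theorem}

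The theorem follows from parts (a) and (c) of Proposition~\ref{prop:bids}, with $\delta_i$ equal to the mean price impact of the truthful book. It does not contradict Myerson and Satterthwaite (1983), since the traders are not Bayesians. Truthful bidding is only weakly optimal, however, which is why we study all equilibria next.\footnote{The indifference disappears if regret is measured ex post, that is, if the supremum over $b'$ is taken inside the integral. Truthful bidding still guarantees $\delta$. Against any bid $b$, put weight $\epsilon$ on a book from the proof of Proposition~\ref{prop:bids}(c) with price impact $\delta/\epsilon$, and the rest on perfectly elastic supply at $p$. As $\epsilon\to0$, expected regret approaches at least $\delta+\ell(v,z,p)$ whenever $D_b(p)=\{z\}$. Optimal bids thus have zero gaps. With this criterion and the beliefs of Theorem~\ref{thm:existence}, every equilibrium is exactly efficient.}

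\section{Efficiency of All Equilibria in Large Markets}

\subsection{Regular Markets}

Fix a finite set $X\subset\R^d$ that contains every $X_i$, and a constant $K\ge1$.

\begin{definition}
Let $0<\eta\le1$. A market is \emph{$(K,\eta)$-regular} if there is a random state $\theta$ such that, conditional on $\theta$, the variables $v_1,\dots,v_n,Z$ are independent and the following conditions hold.
\begin{enumerate}
\item[(R1)] $|v_i(x)|\le K$. For distinct $x,x'\in X_i$, the difference $v_i(x)-v_i(x')$ has a density bounded by $K$. The conditional law of $v_i$ is at most $K$ times its unconditional law.
\item[(R2)] There are vectors $p^*$ and $\bar Z$, which may depend on $\theta$, such that $|Z-\bar Z|\le K\sqrt n$ and the function $\Phi(p)=\sum_i\E[u_{v_i}(p)|\theta]+p\cdot\bar Z$ satisfies
\[
\Phi(p)-\Phi(p^*)\ge \frac nK\min\{|p-p^*|^2,|p-p^*|\}\quad\text{for all }p.
\]
\item[(R3)] For each $x\in X\setminus\{0\}$ there are at least $n/K$ traders for each of whom $x$ is optimal at $p^*$ with probability at least $1/K$, and $0$ is optimal at $p^*$ with probability at least $1/K$.
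\item[(R4)] $\Prob(Z\pm x\in A|\theta)\le(1+\eta)\Prob(Z\in A|\theta)+K/n$ for all $x\in X$ and all Borel sets $A$.
\end{enumerate}
\end{definition}

Condition (R2) says that expected demand slopes down at the competitive price $p^*$. Condition (R3) says that individual demands are uncertain there. Condition (R4) says that the noise masks a single order. With $L=\max_{x\in X}|x|$, it holds for large $n$ if $Z-\bar Z$ has a density proportional to $e^{-\eta|y|/(2L)}$ on the ball of radius $n^{1/4}$. If $X\subset\mathbb Z^d$, the analogous lattice distribution also works. The variance of this noise is bounded independently of $n$.

\begin{example}
Let $X_i=X=\{0,1\}^d$, so that traders bid for packages. Conditional on $\theta$, let $v_i$ have a density on $[-1,1]^X$ that is uniformly bounded above and away from zero. Let $\bar Z$ be the expected demand at prices $p^*(\theta)$ with $|p^*\cdot x|\le1/2$ for all $x\in X$. Near $p^*$, every pair of packages ties for first place with a density bounded away from zero, so $\Phi/n$ is strongly convex there. Conditions (R1)--(R3) hold for some $K$. Goods can be complements for some traders and substitutes for others.
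\end{example}

\subsection{The Rate of Convergence}

\begin{theorem}\label{thm:main}
There are $\eta_0>0$, $n_0$, and $C$, depending only on $X$ and $K$, such that the following holds in every $(K,\eta_0)$-regular market with $n\ge n_0$ traders, whatever the sets $\Omega_i$.
\begin{enumerate}
\item[(a)] If traders know only the mean price impact, every moment equilibrium has
\[
\max_i\delta_i\le C/n\qquad\text{and}\qquad \DWL\le C/n .
\]
\item[(b)] If each trader's list contains the price impact and any other statistics, every moment equilibrium with bids bounded in absolute value by $K$ has $\max_i\delta_i\le C/n$ and $\DWL\le C$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:da} below shows that the order $1/n$ in part (a) cannot be improved. The proof rests on a bound that makes no reference to incentives. Define the range of prices that trader $i$ can bring about by
\[
S(\omega)=\max\Big\{|(p-p')\cdot x|\ :\ x\in X,\ \ p,p'\in\textstyle\bigcup_{z\in\conv X_i}\partial R_\omega(z)\Big\}.
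\]
Convexity of $R_\omega$ gives $\Gamma\le S$.

\begin{proposition}\label{prop:liquidity}
There are $C_0$ and $n_1$, depending only on $X$ and $K$, with the following property. Take a $(K,\eta)$-regular market with $n\ge n_1$ and any strategies. Let $M\ge1$ be such that $\ell(v_j,z,p)\le M$ for all $j$, $v_j$, $p$, and $z\in D_{\beta_j(v_j)}(p)$. Let $e=\frac1n\sum_j\E\,\ell(v_j,z_j,p)$ be the mean gap in the resulting outcome. Then
\[
\max_i\E S(\omega_i)\le C_0\Big(\sqrt\eta\,e+\frac{M}{n\sqrt\eta}\Big).
\]
\end{proposition}

We describe the main steps. A small mean gap keeps prices close to $p^*$. At such prices, removing $x$ from the supply has the same effect as replacing a trader who clearly wants $0$ by one who clearly wants $x$. Traders are independent given the state, so the average effect of such a replacement is at most the standard deviation of the price divided by a multiple of $\sqrt n$. The rare large price movements are controlled by the noise instead.

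Incentives provide the converse inequality: the mean gap is at most a constant times $\max_i\E S(\omega_i)$. For small $\eta$ the two inequalities force both quantities to be of order $1/n$. This gives part (b). In part (a), each gap is $O(1/n)$ at all prices. It is positive only if the trader is nearly indifferent between two trades, which has probability $O(1/n)$. Summing over the $n$ traders gives the result.

\section{The Double Auction}

There is one good, and there are $m$ buyers and $m$ sellers, so $n=2m$. A buyer values one unit at $v$, and a seller can supply one unit at cost $c$. Each submits a single number. The supply $Z$ is an integer with $|Z|\le n^{1/4}$, and it may be identically zero. The traders with the $m+Z$ highest numbers end up holding a unit. Ties are broken by a fixed priority. The price is $k$ times the $(m+Z)$-th highest number plus $1-k$ times the next lower one, where $0<k<1$. Traders know these rules, and $m$ is large.

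For a buyer, let $a_1$ be the $(m+Z)$-th highest of the other bids and asks. Let $a_0\le a_1\le a_2$ be its neighbors in the ranking. She buys if $b>a_1$, at the price $(1-k)a_1+k\min\{b,a_2\}$. Her price impact is $\Gamma=a_2-a_1$. The seller's problem is the mirror image, with $1-k$ in place of $k$.

\subsection{Price Impact Beliefs}

\begin{proposition}\label{prop:da}
If a trader knows only the mean price impact $\delta$, her minimax bids form the interval $[v-k\delta,v]$ if she is a buyer, and $[c,c+(1-k)\delta]$ if she is a seller.
\end{proposition}

Truthful bidding is thus again an equilibrium. Now let values and costs be independent draws from $F$ and $G$, independent of $Z$. Both distributions have positive, continuously differentiable densities on $[0,1]$. Let $p^*$ solve $F(p^*)+G(p^*)=1$, and put
\[
f=F'(p^*),\qquad g=G'(p^*),\qquad \Delta^*=\frac{fg}{2(f+g)^3}.
\]

\begin{theorem}\label{thm:da}
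Suppose traders know only the mean price impact, and let $m\to\infty$.
\begin{enumerate}
\item[(a)] Uniformly over all moment equilibria and traders, $m\delta_i\to1/(f+g)$ and $\DWL=O(1/m)$.
\item[(b)] For large $m$ there is an equilibrium in which all buyers bid $v-k\delta_B$ and all sellers ask $c+(1-k)\delta_S$, where $\delta_B$ and $\delta_S$ are their beliefs. In such equilibria, $m\cdot\DWL\to\Delta^*$. In all equilibria in which each side shades by a common constant, $m\cdot\DWL\le\Delta^*+o(1)$.
\item[(c)] Let $Z=0$. Every Bayesian incentive compatible, interim individually rational mechanism without an expected deficit has $m\cdot\DWL\ge\Delta^*-o(1)$.
\end{enumerate}
\end{theorem}

Part (c) is a benchmark and not a new result; a bound of this form is due to Tatur (2001). We prove it in our notation so that the constants can be compared. The constants agree for a simple reason. Maximal shading drives a wedge of about $\delta$ between buyers and sellers. A fee of this size on each trade is just enough to cover the deficit of the Vickrey mechanism.

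\begin{example}
With uniform values and costs, $\delta\sim1/(2m)$ and $\Delta^*=1/16$. The gains from trade are about $m/4$. Maximal shading wastes a share of about $1/(4m^2)$.
\end{example}

\subsection{Price and Quantity Beliefs}

Let $p_0$ be the price at which the book clears without the trader in question. For a buyer, $p_0=ka_1+(1-k)a_0$. An \emph{outcome statistic} is a function of $p_0$, $Z$, and the trades executed in that market. Examples are all moments and quantile indicators of the price, the volume, and the identity of those who trade.

We allow for an aggregate state $\theta$, whose distribution does not depend on $m$. Conditional on $\theta$, values and costs are independent draws from $F_\theta$ and $G_\theta$, independent of $Z$. Their densities lie in $[1/K,K]$ on $[0,1]$. Let $p^*(\theta)$ solve $F_\theta+G_\theta=1$.

\begin{theorem}\label{thm:outcome}
There are $c_0>0$ and $m_0$, depending only on $k$ and the distributions of values and costs, such that the following holds for $m\ge m_0$. Suppose that all statistics are outcome statistics and that $\sup_{B\in\mathcal B_i}\int p_0^2\,dB<\infty$ for every $i$. Then every moment equilibrium has
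\[
\DWL\ge c_0 .
\]
If $p^*(\theta)$ is not almost surely constant, every moment equilibrium has $\DWL\ge c_0\,m$.
\end{theorem}

The condition on the second moment holds whenever traders know the mean and variance of the price, or a bounded range for it. It ensures that the maximal loss from bidding too high falls strictly when the bid is lowered.

Outcomes do not reveal the unexecuted side of the book. Whatever the distribution of prices, a buyer must therefore fear that her own bid sets the price. She then shades by an amount comparable to the dispersion of prices. Prices can be less dispersed than competitive prices only if the allocation is inefficient, so surplus is lost either way.

With suitable noise, these double auctions are regular markets. We can thus compare three disclosure policies in one market with an uncertain competitive price. Publishing the entire distribution of outcomes, with a finite price variance, leaves a loss of order $n$. Adding the mean price impact reduces the loss to $O(1)$ in equilibria with bounded bids. Publishing the mean price impact alone guarantees $O(1/n)$.

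\section{Conclusion}

Traders need very little information for a regular uniform-price market to be nearly efficient, but it must be information of the right kind. The mean price impact disciplines the bids, and the bids in turn keep the price impact small. In the double auction, statistics of prices and executed trades that bound the price variance cannot play this role. Within the model, this is an argument for publishing a measure of depth along with prices and volumes.

Some questions remain. We prove existence only when the price impact is the sole statistic. Theorems~\ref{thm:main}(b) and~\ref{thm:outcome} describe all equilibria for other lists without asserting that one exists. The constants in Theorem~\ref{thm:main} depend on the set of trades and hence on the number of goods. Finally, Theorem~\ref{thm:outcome} uses the assumption that traders regard correlated opponent bids as possible. Traders who are sure of independence could infer something about depth from prices.

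\appendix
\section{Omitted Proofs}

\subsection{Proof of Proposition~\ref{prop:bids}}

\emph{Part (a).} Fix a book and write $R=R_\omega$. Let truthful bidding yield $(z,p)$ and another bid $b'$ yield $(z',p')$. Since $p'\in\partial R(z')$ and $p\in\partial R(z)$,
\[
p'\cdot z'\ge R(z')-R(0)\ge p\cdot z'-\big[p\cdot z-R(z)+R(0)\big]\ge p\cdot z'-\Gamma(\omega).
\]
The truthful payoff is $u_v(p)\ge\hat v(z')-p\cdot z'$. Hence
\begin{equation}\label{eq:pointwise}
\pi(b',\omega|v)\le\pi(v,\omega|v)+\Gamma(\omega)\quad\text{for all }b'\text{ and }\omega .
\end{equation}
Integrating proves (a).

\emph{Part (b).} Let $b$ be a minimax bid, and first let $p$ be such that $D_b(p)=\{x\}$. If every opponent bids the linear function $x'\mapsto p\cdot x'$, then the price is $p$ whatever the trader does, and $\Gamma=0$. At this book, truthful bidding earns $\ell(v,x,p)$ more than $b$. If $\delta=0$, part (a) gives $\ell(v,x,p)=0$.

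If $\delta>0$, some conceivable book has positive price impact. Scaling its bids yields a book with price impact $\delta/\epsilon$ for any $\epsilon\in(0,1)$. Put weight $\epsilon$ on that book and $1-\epsilon$ on the linear one. This distribution is in the belief set. By \eqref{eq:pointwise}, the loss of $b$ under it is at least $(1-\epsilon)\ell(v,x,p)-\delta$. By (a), the loss is at most $\delta$. Thus $\ell(v,x,p)\le2\delta$.

For general $p$, each extreme point of $D_b(p)$ is the unique demand at some prices arbitrarily close to $p$. The claim follows because $\ell$ is continuous in $p$ and convex in $z$.

\emph{Part (c).} Let $\delta>0$ and fix a bid $b$. Let $\bar x$ have maximal norm in $X_i$ and put $a=\bar x/|\bar x|^2$. Then $\bar x$ is the unique maximizer of $a\cdot z$ on $\conv X_i$, and $a\cdot\bar x=1$. Choose $T$ so large that $D_b((s-T)a)=\{\bar x\}$ for all $s\in[0,2\delta]$. For $0<\epsilon\le1/2$, let $\kappa=\delta/(1-\epsilon)$ and
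\[
R(z)=-T\,a\cdot z+\kappa\,(a\cdot z-1+\epsilon)^+
\]
on a large cube. This is the cost function of a book with $Z=0$ and one opponent, whose trades are $0$ and the negatives of the vertices of the two linear pieces. Its price impact is $\kappa(1-\epsilon)=\delta$.

Prices have the form $(s-T)a$, where $s=0$ if $a\cdot z<1-\epsilon$, $s=\kappa$ if $a\cdot z>1-\epsilon$, and $s\in[0,\kappa]$ otherwise. The bid $b$ obtains $\bar x$ and earns $v(\bar x)+T-\kappa$. Consider the bid $b'(x)=(\epsilon\kappa-T)a\cdot x$. Market clearing forces $s=\epsilon\kappa$ and a trade $z'$ with $a\cdot z'=1-\epsilon$. The payoff is $\hat v(z')+(T-\epsilon\kappa)(1-\epsilon)$. As $\epsilon\to0$, we have $z'\to\bar x$ and $\hat v(z')\to v(\bar x)$. The gain from $b'$ tends to $\delta$. \qed

\subsection{Proof of Proposition~\ref{prop:liquidity}}

The asserted bound is linear in $e$, so it suffices to prove it conditional on $\theta$. All expectations in this proof, including $e$, are conditional on $\theta$. The letter $C$ denotes constants that depend only on $X$ and $K$. Put $\bar e=e+M/n$.

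We use an elementary fact. Let $\zeta=\min|x-x'|/(2L)$, the minimum being over distinct $x,x'\in X$. A lottery with mean $x'\in X_j\setminus\{x\}$ puts weight at least $\zeta$ on trades other than $x$. Therefore:
\begin{equation}\label{eq:margin}
\begin{gathered}
\text{if $x$ beats all other trades in $X_j$ by at least $s$ at prices $p$,}\\
\text{then $\ell(v_j,x',p)\ge\zeta s$ for all $x'\in X_j\setminus\{x\}$.}
\end{gathered}
\end{equation}

Letting $|p|\to\infty$ in (R2) shows that $\sum_j\conv X_j$ contains the ball of radius $n/K$ around $\bar Z$. For large $n$, all supplies used below are therefore interior, also after removing one trader. Given the bids, let $W(y)$ be the maximal total bid value at supply $y$. This function is concave, and its supergradients are the clearing prices. Let $p(y)$ and $z_j(y)$ be the outcome at supply $y$, and let $\ell_j(y)=\ell(v_j,z_j(y),p(y))$.

\paragraph{Step 1: Reduction to second differences.} Let
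\[
Q=\sum_{x\in X}\big[2W(Z)-W(Z+3x)-W(Z-3x)\big].
\]
We show that $S(\omega_i)\le2Q$. The function $\tilde W(w)=W(Z)+p(Z)\cdot w-W(Z+w)$ is convex and nonnegative. It is at most $Q$ at the points $\pm3x$, and hence on their convex hull.

Let $p\in\partial R_{\omega_i}(z)$ with $z\in\conv X_i$, and take $z'\in D_{b_i}(p)$. Then $p$ clears the full market at supply $Z+w$, where $w=z'-z$. Thus $p(Z)-p\in\partial\tilde W(w)$. For $x\in X$, the points $w\pm x$ lie in the convex hull above, so
\[
\pm(p(Z)-p)\cdot x\le\tilde W(w\pm x)-\tilde W(w)\le Q .
\]
This proves the claim.

Fix $x\in X\setminus\{0\}$ and define $h(y)=W(y)-W(y-x)-p^*\cdot x$. This function is nonincreasing in the direction $x$. The term of $Q$ that belongs to $x$ is therefore at most $3[h(Z-2x)-h(Z+3x)]$. It remains to prove
\begin{equation}\label{eq:goal}
\E[h(y-x)-h(y)]\le C\Big(\sqrt\eta\,\bar e+\frac{M}{n\sqrt\eta}\Big)\quad\text{for }y=Z+ax,\ a=-1,\dots,3 .
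\end{equation}

\paragraph{Step 2: Prices concentrate.} Let $\psi$ be a function of the valuations and the supply with values in $[0,A]$. Since $Z$ is independent of the valuations, (R4) gives
\begin{equation}\label{eq:shift}
\E\psi(y\pm x)\le(1+\eta)\E\psi(y)+KA/n
\end{equation}
for any fixed translate $y$ of $Z$. In this step, let $y=Z+ax$ with an integer $|a|\le3$, and write $\bar\ell=\frac1n\sum_j\ell_j(y)$. Applying \eqref{eq:shift} at most three times yields $\E\bar\ell\le C\bar e$.

Let $t=|p(y)-p^*|$ and $\Xi(p)=\sum_j(u_{v_j}(p)-\E u_{v_j}(p))$. By the definition of the gap,
\[
\sum_j u_{v_j}(p(y))+p(y)\cdot y=\sum_j\hat v_j(z_j(y))+n\bar\ell\le\sum_j u_{v_j}(p^*)+p^*\cdot y+n\bar\ell .
\]
Condition (R2) then implies
\begin{equation}\label{eq:growth}
\frac nK\min\{t^2,t\}\le|\Xi(p(y))-\Xi(p^*)|+(K\sqrt n+3L)\,t+n\bar\ell .
\end{equation}
As $|\Xi|\le2Kn$ and $\bar\ell\le M$, we get $t\le CM$ for large $n$.

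We next bound the Lipschitz constant of $\Xi$. At almost every $p$, its gradient is
\[
-\sum_{x'\in X}x'\sum_j\big(1\{D_{v_j}(p)=\{x'\}\}-\Prob(D_{v_j}(p)=\{x'\})\big).
\]
Each event says that the vector $(v_j(x')-v_j(x''))_{x''\in X_j\setminus\{x'\}}$ lies in an orthant. For independent random vectors $\xi_1,\dots,\xi_n$ in $\R^r$, the maximal inequality for Vapnik--Chervonenkis classes (Pollard, 1990, Section 7) states that
\[
\E\sup_{s\in\R^r}\Big|\sum_j\big(1\{\xi_j>s\}-\Prob(\xi_j>s)\big)\Big|^2\le C_r\,n .
\]
Apply it to each group of traders with the same set $X_j$. This gives $\E(\operatorname{Lip}\Xi)^2\le Cn$. Thus $Y=(\operatorname{Lip}\Xi+K\sqrt n+3L)/n$ satisfies $\E Y^2\le C/n$, and \eqref{eq:growth} gives
\[
\min\{t^2,t\}\le K(Yt+\bar\ell).
\]
If $t\le1$, then $t^2\le K^2Y^2+2K\bar\ell$. If $t>1$ and $KY\le1/2$, then $t\le2K\bar\ell$. If $KY>1/2$, then $t\le CM\le CMY^2$. In all cases,
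\begin{equation}\label{eq:conc}
\E\min\{t^2,t\}\le C\bar e .
\end{equation}
By concavity, $h(y)$ lies between $(p(y)-p^*)\cdot x$ and $(p(y-x)-p^*)\cdot x$. For $a=-2,\dots,3$ we conclude that
\begin{equation}\label{eq:h}
|h(y)|\le CM\qquad\text{and}\qquad\E\min\{h(y)^2,|h(y)|\}\le C\bar e .
\end{equation}

\paragraph{Step 3: Large price movements.} From now on, $y$ is as in \eqref{eq:goal}. Let $\rho=\sqrt\eta$ and write $h=\bar h+h^+-h^-$. Here $\bar h$ is $h$ truncated to $[-\rho,\rho]$, and $h^\pm=\max\{\pm h-\rho,0\}$. By \eqref{eq:h}, we have $\E h^\pm\le C\bar e/\rho$ and $\E\bar h^2\le C\bar e$ at both $y$ and $y-x$. By \eqref{eq:shift},
\begin{equation}\label{eq:tails}
\E[h^+(y-x)-h^+(y)]+\E[h^-(y)-h^-(y-x)]\le C\big(\sqrt\eta\,\bar e+M/n\big).
\end{equation}

\paragraph{Step 4: Small price movements.} Let $J$ be the set of traders that (R3) provides for $x$, and let $r=1/(2K^2|X|)$. For $j\in J$, let $A_j$ be the event that $x$ beats all other trades of $j$ by at least $r$ at $p^*$. Define $A_j^0$ likewise for the trade $0$. By (R1) and (R3), both events have probability at least $1/(2K)$.

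Let $y'\in\{y,y-x,y-2x\}$. If $A_j$ occurs and $z_j(y')\ne x$, then by \eqref{eq:margin} one of three things happens:
\[
z_j(y')\notin X_j,\qquad |p(y')-p^*|>r/(4L),\qquad\text{or}\qquad \ell_j(y')\ge\zeta r/2 .
\]
The first happens to at most $d$ traders. The other two are controlled by Markov's inequality and Step 2. The same argument applies to $A_j^0$. Since $\bar e\ge1/n$,
\begin{equation}\label{eq:bad}
\frac1{|J|}\sum_{j\in J}\big[\Prob(z_j(y')\ne x\,|A_j)+\Prob(z_j(y')\ne0\,|A_j^0)\big]\le C\bar e .
\end{equation}

Let $H_j=W_{-j}(y-x)-W_{-j}(y-2x)-p^*\cdot x$, which is independent of $v_j$. If $z_j(y)=z_j(y-x)=x$, then $h(y)=H_j$. If $z_j(y-x)=z_j(y-2x)=0$, then $h(y-x)=H_j$. Both conditional expectations below can thus be compared with the mean of the truncation of $H_j$. By \eqref{eq:bad},
\begin{equation}\label{eq:swap}
\frac1{|J|}\sum_{j\in J}\Big|\E[\bar h(y)|A_j]-\E[\bar h(y-x)|A_j^0]\Big|\le C\rho\,\bar e .
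\end{equation}

For any square-integrable $\xi$, the variables $\E[\xi|v_j]-\E\xi$ are orthogonal projections of $\xi$ on mutually orthogonal subspaces. Therefore
\[
\sum_{j\in J}\Prob(A_j)\big(\E[\xi|A_j]-\E\xi\big)^2\le\sum_{j\in J}\Var\E[\xi|v_j]\le\Var\xi .
\]
By Cauchy--Schwarz, the average of $|\E[\xi|A_j]-\E\xi|$ over $J$ is at most $C\sqrt{\Var\xi/n}$. The same holds for $A_j^0$. Taking $\xi=\bar h(y)$ and $\xi=\bar h(y-x)$ in turn, \eqref{eq:swap} yields
\[
\E[\bar h(y-x)-\bar h(y)]\le C\big(\sqrt\eta\,\bar e+\sqrt{\bar e/n}\big)\le C\Big(\sqrt\eta\,\bar e+\frac1{n\sqrt\eta}\Big).
\]
Adding \eqref{eq:tails} proves \eqref{eq:goal}, and with it the proposition. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Choose $\eta_0\le1$ such that $C_0(2K+1)\sqrt{\eta_0}\le1/2$. Fix an equilibrium. Let $s=\max_i\E S(\omega_i)$, so that $\delta_i\le s$ for all $i$. Write $\ell_i=\ell(v_i,z_i,p)$ for the realized gap.

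\emph{Part (a).} By Proposition~\ref{prop:bids}(b), Proposition~\ref{prop:liquidity} applies with $M=1+2\max_i\delta_i$. In particular, $s$ is finite. Since $e\le2s$ and $M\le1+2s$,
\[
s\le s/2+C(1+2s)/n .
\]
Hence $s\le C/n$ for large $n$.

We always have $\ell_i\le2\delta_i$. If $\ell_i>0$, some extreme point of $D_{b_i}(p)$ has a gap in $(0,2\delta_i]$. By \eqref{eq:margin}, the two best trades $x,x'$ of trader $i$ at $p$ then differ in payoff by at most $2\delta_i/\zeta$. Choose $p^0\in\partial R_{\omega_i}(0)$ as a measurable function of the book. Then
\[
|v_i(x)-v_i(x')-p^0\cdot(x-x')|\le2\delta_i/\zeta+2S(\omega_i).
\]
Given $\theta$, the valuation $v_i$ is independent of $\omega_i$. Condition (R1) and a union bound over the pairs $(x,x')$ give $\Prob(\ell_i>0)\le C(\delta_i+s)\le C/n$. So $\E\ell_i\le C/n^2$, and \eqref{eq:dwl} gives $\DWL\le C/n$.

\emph{Part (b).} Bids and valuations are bounded by $K$, so we can take $M=4K$. The function $R_{\omega_i}$ is uniformly bounded on a fixed neighborhood of $\conv X_i$, so payoffs are integrable under the true law $B_i$ of $\omega_i$. Thus $B_i\in\mathcal B_i$. Define
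\[
r_i(v,\omega)=\pi(v,\omega|v)+\Gamma(\omega)-\pi(\beta_i(v),\omega|v).
\]
This is nonnegative by \eqref{eq:pointwise}. The maximal loss of $\beta_i(v)$ is at most $\delta_i$ by Proposition~\ref{prop:bids}(a), so $\int r_i(v,\omega)\,dB_i(\omega)\le2\delta_i$ for every $v$. By conditional independence and (R1), the joint law of $(v_i,\omega_i)$ is at most $K$ times the product of its marginals. Hence $\E r_i(v_i,\omega_i)\le2K\delta_i$.

The truthful payoff is $u_{v_i}(p')$ for some prices $p'$ that $i$ can bring about. As $u_{v_i}(p)\le u_{v_i}(p')+S(\omega_i)$, we get $\ell_i\le r_i+S(\omega_i)$. Therefore $e\le(2K+1)s$. Proposition~\ref{prop:liquidity} gives $s<\infty$ and $s\le s/2+C/n$. So $s\le C/n$ and $\DWL\le ne\le C$. \qed

\subsection{Proof of Proposition~\ref{prop:da}}

Consider a buyer who bids $b\le v$. Her payoff is nonnegative. A higher bid can help only if $a_1\ge b$. A lower bid $b'$ can help only if $a_1\le b'$, and then only by lowering the price. Thus, at every book,
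\begin{equation}\label{eq:dev}
\pi(b',\omega|v)-\pi(b,\omega|v)\le
\begin{cases}
v-b&\text{if }b'>b,\\
k\min\{a_2-a_1,\,b-b'\}\,1\{a_1\le b'\}&\text{if }b'<b.
\end{cases}
\end{equation}
It follows that $\bar\lambda(b|v)\le\max\{v-b,k\delta\}$.

Conversely, let $b$ be any bid. At a book with $a_2=a_1+\delta<b$, bidding just above $a_1$ gains almost $k\delta$. If $b<v$, take $a_1$ just above $b$ and $a_2=a_1+\delta$. The loss is then almost $v-b$. If $b>v$, put weight $\epsilon$ on $(a_1,a_2)=(b-\delta/\epsilon,b)$ and the rest on $a_1=a_2=(v+b)/2$. As $\epsilon\to0$, bidding just above $b-\delta/\epsilon$ gains almost $k\delta+(b-v)/2$. (If $\delta=0$, use the second book alone and deviate to $v$.) The minimal maximal loss is therefore $k\delta$, and it is attained exactly on $[v-k\delta,v]$. Sellers are symmetric. \qed

\subsection{Proof of Theorem~\ref{thm:da}}

\begin{lemma}\label{lem:llt}
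Let $\epsilon_m=o(m^{-1/2})$ and let $j_m=o(\sqrt m)$ be integers. For $t\in[-1,2]$, let $N_m(t)$ be a sum of independent Bernoulli variables. Of these, $m$ or $m-1$ have means within $\epsilon_m$ of $1-F(t)$, and the other $m$ or $m-1$ have means within $\epsilon_m$ of $1-G(t)$. Let $\phi_m$ be uniformly bounded measurable functions with $\phi_m(t_m)\to\phi$ whenever $t_m\to p^*$. Then
\[
m\int_{-1}^2\phi_m(t)\,\Prob(N_m(t)=m+j_m)\,dt\ \to\ \frac{\phi}{f+g}.
\]
\end{lemma}

\begin{proof}
Let $\varphi$ be the standard normal density. A sum $N$ of independent Bernoulli variables with variance $\sigma^2$ satisfies
\[
\sup_j\big|\sigma\Prob(N=j)-\varphi((j-\E N)/\sigma)\big|\le C/\sigma
\]
with a universal constant (see Pitman, 1997). At $t=p^*+s/\sqrt m$, the mean of $N_m(t)$ is $m-s(f+g)\sqrt m+o(\sqrt m)$. Its variance is $m\tau^2(1+o(1))$, where $\tau^2=2F(p^*)G(p^*)$. Hence
\[
\sqrt m\,\Prob(N_m(t)=m+j_m)\to\varphi(s(f+g)/\tau)/\tau ,
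\]
and the limit integrates to $1/(f+g)$ over $s$.

It remains to find a dominating function. For $t$ in a small fixed neighborhood of $p^*$, the sum over each of the two groups has point probabilities at most $C/\sqrt m$. For $|s|\ge1$, the event $N_m(t)=m+j_m$ requires one group to deviate from its mean by a multiple of $|s|\sqrt m$. Hoeffding's inequality for that group and the point bound for the other give $\sqrt m\,\Prob(N_m(t)=m+j_m)\le Ce^{-s^2/C}$. Outside the neighborhood, the probability is at most $Ce^{-m/C}$.
\end{proof}

The lemma holds for all admissible sequences, so its conclusion is uniform in them. We apply it conditional on $Z$.

\emph{Part (a).} Let $\bar\delta=\max_i\delta_i$ and $\kappa=\max\{k,1-k\}<1$. Consider a trader with $\delta_i=\bar\delta$. Let $U$ be the length of the longest subinterval of $[0,1]$ that contains no value of another buyer or no cost of another seller. Cutting $[0,1]$ into cells of length $C\log m/m$ shows that $\E U=O(\log m/m)$.

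Her price impact is $a'-a$ for two consecutive entries $a\le a'$ of her book. By Proposition~\ref{prop:da}, we have $a\ge-k\bar\delta$ and $a'\le1+(1-k)\bar\delta$. Moreover, no other buyer has a value in $(a+k\bar\delta,a')$, and no other seller has a cost in $(a,a'-(1-k)\bar\delta)$.

Suppose $a'-a>\kappa\bar\delta+U$, so that both intervals are longer than $U$. The first lies in $[0,\infty)$. It must therefore extend beyond $1$ and satisfy $a+k\bar\delta\ge1-U$. The second lies in $(-\infty,1]$, and in the same way $a'-(1-k)\bar\delta\le U$. Hence $a'-a\le\bar\delta-1+2U$. In either case,
\[
\Gamma\le\bar\delta-\min\{(1-\kappa)\bar\delta,1\}+2U .
\]
Since $\E\Gamma=\bar\delta$, it follows that $\bar\delta=O(\log m/m)$.

Now take any trader, and let $N(t)$ count the other bids and asks above $t$. The distance between two consecutive order statistics is $\int1\{N(t)=j\}\,dt$ for the appropriate $j$. For a buyer's price impact, $j=m+Z-1$, and for a seller's, $j=m+Z$. All bids are within $\bar\delta$ of the truth, so Lemma~\ref{lem:llt} applies and gives $m\delta_i\to1/(f+g)$. It also gives $\E(a_2-a_0)=O(1/m)$.

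A buyer's gap is at most $\bar\delta$. It is positive only if her value is within $\bar\delta$ of the price, and the price lies in $[a_0,a_2]$. This has probability $O(1/m)$. The same holds for sellers, so \eqref{eq:dwl} gives $\DWL=O(1/m)$.

\emph{Part (b).} Suppose buyers subtract a common constant and sellers add one, and let $w$ be the sum of the two constants. The mean price impacts $\delta_B(w)$ and $\delta_S(w)$ depend only on $w$, and they are continuous in $w$. By Lemma~\ref{lem:llt}, both equal $(1+o(1))/(m(f+g))$ uniformly for $0\le w\le2/(m(f+g))$. The intermediate value theorem gives a solution of
\[
w=k\delta_B(w)+(1-k)\delta_S(w).
\]
By Proposition~\ref{prop:da}, shading by $k\delta_B(w)$ and $(1-k)\delta_S(w)$ is then an equilibrium. By part (a), every equilibrium of this form has $mw\to1/(f+g)$. Every equilibrium with common constants has $mw\le1/(f+g)+o(1)$.

Order the values $v_{(1)}\ge v_{(2)}\ge\dots$ and the costs $c_{(1)}\le c_{(2)}\le\dots$. The surplus lost is the sum of the differences $s_j=v_{(j+Z)}-c_{(j)}$ that lie in $(0,w)$. Given $Z$, the expected number of pairs $(v_{(j+Z)},c_{(j)})$ has at $(t+s,t)$ the density
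\begin{equation}\label{eq:pairs}
m^2F'(t+s)\,G'(t)\,\Prob(N=m+Z-1).
\end{equation}
Here $N$ is the number of values above $t+s$ among $m-1$ buyers plus the number of costs above $t$ among $m-1$ sellers. By Lemma~\ref{lem:llt}, the integral of \eqref{eq:pairs} over $t$ is $(1+o(1))\,mfg/(f+g)$, uniformly for $s=O(1/m)$. Therefore
\[
\DWL=(1+o(1))\,\frac{mfg}{f+g}\,\frac{w^2}2 ,
\]
which proves (b).

\emph{Part (c).} Let $\phi_B=(1-F)/F'$ and $\phi_S=G/G'$. For a given mechanism, let $V$ be the expected gains from trade. Let $I$ be the expected sum of $\phi_B(v)$ over buyers who trade and $\phi_S(c)$ over sellers who trade. By the envelope formula (Myerson and Satterthwaite, 1983), the traders' total expected utility is at least $I$, with equality if the worst types earn zero. Without a deficit, $V\ge I$. Let $V^*$ and $I^*$ be these quantities for the efficient allocation.

Put $\alpha=A/m$ for a constant $A>0$, and let $r_j=\phi_B(v_{(j)})+\phi_S(c_{(j)})$. For large $m$, the functions $v-\alpha\phi_B(v)$ and $c+\alpha\phi_S(c)$ are increasing. Pointwise maximization gives
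\[
(1-\alpha)V\le V-\alpha I\le\E\sum_j(s_j-\alpha r_j)^+=V^*-\alpha I^*+T,
\]
where $T=\E\sum_j(\alpha r_j-s_j)^+1\{s_j>0\}$. Thus
\[
(1-\alpha)(V^*-V)\ge\alpha(I^*-V^*)-T .
\]

Let $q=G(p^*)=1-F(p^*)$ and $r=q/f+q/g$. By \eqref{eq:pairs} and Lemma~\ref{lem:llt},
\[
mT\to\frac{fg}{f+g}\,\frac{A^2r^2}2 .
\]
The difference $I^*-V^*$ is the expected deficit of the Vickrey mechanism. That deficit equals the volume times the length of the interval of clearing prices. Integrating price by price, as in Le, H\"am\"al\"ainen, and Barilla (2026), we obtain
\[
I^*-V^*=\int_0^1 m(1-F(t))\,\Prob(N(t)=m-1)\,dt\to\frac q{f+g},
\]
where $N(t)$ counts the values and costs above $t$ among $m-1$ buyers and $m$ sellers. The choice $A=fg/(q(f+g)^2)$ now gives $m(V^*-V)\ge\Delta^*-o(1)$. \qed

\subsection{Proof of Theorem~\ref{thm:outcome}}

\paragraph{Step 1: Minimax bids.} Fix a buyer $i$ and define
\[
\bar H(t)=\sup_{B\in\mathcal B_i}B(p_0<t),\qquad \Lambda(b)=k\sup_{t\in\R}\bar H(t)\,(b-t)^+ .
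\]
The bound on the second moment gives $\bar H(t)=O(1/t^2)$ as $t\to-\infty$. So $\Lambda$ is finite, convex, and nondecreasing, and it tends to $0$ at $-\infty$. It is therefore strictly increasing where it is positive. When she buys, the price lies in $[p_0,b]$. Payoffs are thus integrable whenever $p_0$ is, and the true law of her book belongs to $\mathcal B_i$.

Since $p_0\le a_1$, inequality \eqref{eq:dev} gives
\[
\bar\lambda(b|v)\le\max\{v-b,\Lambda(b)\}\quad\text{for }b\le v.
\]
We claim that $\bar\lambda(b|v)\ge\Lambda(b)$ for every $b$. Take $B\in\mathcal B_i$ and $t<b$, and change each book as follows. If $p_0<t$, set $a_1=t$ and $a_2=b$. Otherwise set $a_1=a_2=\max\{b,p_0\}+1$. Among the traders who hold a unit in the market without $i$, one submits $a_1$ and the rest submit $a_2$. All others submit $(p_0-ka_1)/(1-k)$, which is below $a_1$. The price $p_0$ and all trades are unchanged, so the new distribution is in $\mathcal B_i$. Against it, bidding just above $t$ instead of $b$ gains almost $k(b-t)B(p_0<t)$. This proves the claim.

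A minimax bid therefore satisfies $\Lambda(b)\le(v-b)^+$. Otherwise $b'=\min\{b-\epsilon,v\}$ would have a strictly smaller maximal loss for small $\epsilon>0$.

If $b>v$, this means that $\Lambda(b)=\Lambda(v)=0$. Then $p_0\ge b$ almost surely, and the minimax loss is zero. Any purchase would be at a price above $v$, so the bid buys with probability zero under the true law of the book. The joint law of $(v_i,\omega_i)$ is at most $K^2$ times the product of its marginals, so such bids almost surely never buy.

If $b\le v$ and she buys at price $p\le b$, then $p+\Lambda(p)\le b+\Lambda(b)\le v$. Thus, almost surely, every buyer who trades has $v\ge p+\Lambda(p)$. The symmetric argument shows that every seller who trades has $c\le p$.

\paragraph{Step 2: Dispersion of competitive prices.} Let $p^c$ be the price under truthful bids. We claim that there are $\alpha\in(0,1)$ and $\mu$ such that, for large $m$,
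\begin{equation}\label{eq:disp}
\Prob(p^c\le\mu-\sigma)\ge3\alpha\qquad\text{and}\qquad\Prob(p^c\ge\mu+\sigma)\ge3\alpha .
\end{equation}
Here $\sigma=m^{-1/2}$ in general, and $\sigma$ is a constant in $(0,1/(4K)]$ if $p^*(\theta)$ is not constant.

Note that $p^*(\theta)\in[1/(2K),1-1/(2K)]$, and that $p^c-p^*(\theta)\to0$ in probability. This proves the second case. For the first, let $\mu$ be a median of $p^*(\theta)$. Given $\theta$ and $Z$, the number of values and costs above either of the points $p^*(\theta)\pm m^{-1/2}$ has mean $m+O(\sqrt m)$ and variance of order $m$. By the Berry--Esseen theorem, it falls on either side of $m+Z$ with probability bounded away from zero. This gives \eqref{eq:disp}.

\paragraph{Step 3: Lost trades.} Let $p$ be the equilibrium price, and choose $t_0$ with $\Prob(p<t_0)\le\alpha\le\Prob(p\le t_0)$. Removing a buyer cannot raise the price. Hence $\bar H(t)\ge\alpha$ for all $t>t_0$ and all buyers. By Step 1, every buyer who trades has
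\[
v\ge p+k\alpha(p-t_0)^+ .
\]
Let $\epsilon=k\alpha/4$. We show that with probability at least $2\alpha$, either no buyer with a value below $p^c+\epsilon\sigma$ trades, or no seller with a cost above $p^c-\epsilon\sigma$ trades.

If $t_0\ge\mu$, the event $\{p\ge t_0,\ p^c\le\mu-\sigma\}$ has probability at least $2\alpha$. On it, $p\ge p^c+\sigma$, so the first alternative holds.

If $t_0<\mu$, consider the event $\{p^c\ge\mu+\sigma\}$. If $p\le p^c-\epsilon\sigma$, the second alternative holds. Otherwise $p-t_0\ge\sigma/2$. Every buyer who trades then has $v\ge p^c-\epsilon\sigma+k\alpha\sigma/2=p^c+\epsilon\sigma$, and the first alternative holds.

Since $\sigma\ge m^{-1/2}$, Chernoff bounds and a union bound over a grid show the following with probability tending to one. The price $p^c$ lies in $[1/(4K),1-1/(4K)]$, and every subinterval of $[0,1]$ of length $\epsilon\sigma/2$ contains at least $m\epsilon\sigma/(8K)$ values and as many costs.

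With probability at least $\alpha$, there are thus $m\epsilon\sigma/(8K)$ traders who do not trade although each would gain at least $\epsilon\sigma/2$ at the price $p^c$. Inequality \eqref{eq:dwl} is an equality at $p^c$. Therefore
\[
\DWL\ge\frac{\alpha\epsilon^2}{16K}\,m\sigma^2 ,
\]
which proves both claims. \qed

\end{document}
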